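# Sharp Degree Thresholds for Estimating Peer Influence in Probit Models with Latent Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sparse a network can be before peer influence on a binary outcome ceases to be estimable at the rate $n^{-1/2}$. We study a probit model on a directed dot product graph with Poisson counts. Receivers belong to observed classes. Senders have unobserved positions with an unknown density, bounded above and below on a box, and these positions affect the outcome. When a peer's class determines that peer's outcome and exposure is the usual peer average, there is an explicit constant critical degree. Below it, no estimator of the peer influence parameter or its average partial effect attains the rate $n^{-1/2}$, even if the other coefficients are known. Above it, all coefficients and the average partial effect can be estimated at that rate. If exposure is instead the number of ties to successful peers, we find a different sharp threshold, in which those ties count twice. This result needs a nonzero peer effect for the lower bound and an identification condition for the upper bound. Finally, if every class contains both outcomes, a nonzero effect of the peer average is estimable at the rate $n^{-1/2}$ at every degree.

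## 1. Introduction

Many outcomes in studies of social networks are binary: a patient completes treatment, a student graduates, an offender is arrested again. Similar outcomes among connected people may reflect influence. They may also reflect homophily, in which unobserved traits drive both ties and outcomes. Without further structure the two cannot be separated (Shalizi and Thomas, 2011).

One remedy is to learn the traits from the network (McFowland and Shalizi, 2023). Nath, Warren and Paul (2022) use this idea to study graduation from therapeutic communities (TCs), where residents exchange recorded affirmations. For linear outcomes, they correct for the error in the estimated positions. For probit outcomes, their Theorem 3 gives asymptotic identification of the peer coefficient and its partial effect, without a rate. It assumes normality and an expected degree growing faster than $(\log n)^{4c}$ for some $c>1$, so that the error vanishes.

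A resident of a TC can form only a limited number of ties. This paper asks how far the growth condition can be relaxed by any method. We work in a directed version of the model, in which the classes of the peers are known and the positions of the residents are not. The answer depends on two numbers, $\tau_1$ and $\tau_0$. They are the largest variances of the errors contributed to the probit index by counting ties to graduates and to non-graduates. For a fixed strength of homophily, both are inversely proportional to the degree.

**Table 1.** Estimation of peer influence at the rate $n^{-1/2}$.

| Peer classes | Exposure | Possible if | Impossible if |
|---|---|---|---|
| Sorted by outcome | Average | $\tau_0+\tau_1<2$ | $\tau_0+\tau_1>2$ |
| Sorted by outcome | Count | $\tau_0+2\tau_1<2$ | $\tau_0+2\tau_1>2$ |
| All mixed | Average | Any degree | — |

*Notes: The latent positions are assumed to affect the outcome. The lower bound in row 2 and the upper bound in row 3 assume a nonzero peer effect. The upper bound in row 2 assumes an identification condition.*

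Several authors have recently studied rates for linear peer models. Chang and Paul (2024) analyze least squares with estimated embeddings when degrees grow. Hayes and Levin (2024) show that growing degrees can make peer effects inestimable through collinearity, and Hayes and Levin (2026) treat noisy low-rank networks. Our obstruction arises at bounded degree and comes from the probit link.

The closest methods come from models with measurement error or fixed effects. Stefanski (1989) constructs unbiased estimators of entire functions of a normal mean. Tsiatis and Ma (2004) and Bonhomme (2012) construct moments that are free of the latent distribution, and Argañaraz and Escanciano (2025) characterize such moments. Chamberlain (2010) shows that the information can vanish in binary panels with non-logistic links. Butucea and Taupin (2008) multiply the regression function by a weight to obtain parametric rates, an idea that we use below.

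In a network, the exposure is computed from the same ties that measure the latent position. It is therefore a function of the measurement error, and weighting alone does not give a valid moment. Our main technical step is a division argument for entire functions in which the probit curve is shifted by a different amount for every vector of tie counts. To our knowledge, neither the thresholds in Table 1 nor the rate in its last row have appeared before.

## 2. Methods

### 2.1 Data and Statistical Problem Setup

There is a pool of former residents, whom we call peers. Peer $j$ has an observed class $c_j\in\{1,\dots,d\}$ and an observed graduation status $S_j\in\{0,1\}$. Class $l$ has $m_l$ members, of whom a fixed fraction $p_l$ graduated.

There are also $n$ current residents, with independent unobserved positions $U_i\sim G$. Given the positions, the numbers of affirmations sent to peers are independent, with
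$$A_{ij}\sim \text{Poisson}(U_{i,c_j}/m_{c_j}).$$
This is a directed dot product graph with known receiver positions. The number $N_{il}$ of affirmations sent by $i$ to class $l$ is Poisson with mean $U_{il}$. Write $|N_i|=\sum_lN_{il}$. We consider two exposures:
$$W_i=\frac{\sum_jA_{ij}S_j}{|N_i|}\quad\text{(average, with }0/0=0),\qquad W_i=\sum_jA_{ij}S_j\quad\text{(count)}.$$
The outcomes are conditionally independent, with
$$P(Y_i=1\mid A,U)=\Phi(\alpha+\rho W_i+\beta^TU_i).$$
Let $\theta=(\alpha,\rho,\beta)$. The peer influence parameter is $\rho$, and the average partial effect is
$$\mathrm{APE}(\theta,G)=\rho\,\mathbb E\,\phi(\alpha+\rho W+\beta^TU).$$

We observe $A$ and $Y$. The outcomes and the counts by peer class and status are sufficient, and they are independent across residents. We denote their law for one resident by $P_{\theta,G}$.

The distribution $G$ is unknown. It belongs to the class $\mathcal G$ of laws on a box $\prod_l[b_l^-,b_l]$, with $0<b_l^-<b_l$, whose density lies between $1/K$ and $K$. The box and $K$ are known and do not change with $n$, so expected degrees are bounded.

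We call the classes **sorted** if every $p_l$ is 0 or 1 and both values occur. This describes homophily by graduation status: each resident has separate, unobserved propensities to approach graduates and non-graduates. We call the classes **mixed** if $0<p_l<1$ for every $l$. For sorted classes, define
$$\tau_y=\sum_{l:\,p_l=y}\beta_l^2b_l\quad(y=0,1),\qquad \tau=\tau_0+\tau_1 .$$
Thus $\tau$ is the largest conditional variance of the error $\beta^T(N_i-U_i)$.

### 2.2 A lower bound for all estimators

**Theorem 1.** *Let the classes be sorted. Fix $\theta$ and a law $G$ whose density satisfies $1/K<\inf g\le\sup g<K$. Assume one of the following.*

*(a) The exposure is the average and $\tau_0+\tau_1>2$.*

*(b) The exposure is the count, $\rho\ne0$, and $\tau_0+2\tau_1>2$.*

*Then, for every $t>0$ and $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\rho}\ \sup_{\rho',G'}\ P^n_{(\alpha,\rho',\beta),G'}\big(\sqrt n\,|\hat\rho-\rho'|>t\big)\ge\tfrac12 .$$
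*The supremum is over $|\rho'-\rho|\le\epsilon$ and $G'\in\mathcal G$ with $\|g'-g\|_\infty\le\epsilon$. In case (a), the same statement holds for the APE.*

The bound is local and applies at every such $G$. It holds when $\alpha$ and $\beta$ are known, and it covers every embedding and every form of bias correction.

### 2.3 Attaining the bound

We call a quantity *root-$n$ estimable on $\Theta$* if there are estimators, and constants $C,c>0$, such that the error exceeds $t/\sqrt n$ with probability at most $Ce^{-ct^2}$. This must hold for all $n$, $t>0$, $\theta\in\Theta$ and $G\in\mathcal G$.

**Theorem 2.** *Let the classes be sorted, and let $\Theta$ be a compact set on which $\beta\ne0$.*

*(a) If the exposure is the average and $\tau_0+\tau_1<2$ on $\Theta$, then $\theta$ and the APE are root-$n$ estimable on $\Theta$.*

*(b) Let the exposure be the count, with $\tau_0+2\tau_1<2$ on $\Theta$. Assume either that $\alpha$ and $\beta$ are constant on $\Theta$, or that for each $G\in\mathcal G$ the family $\{P_{\theta,G}:\theta\in\Theta\}$ is identifiable with nonsingular Fisher information. Then $\theta$ is root-$n$ estimable on $\Theta$.*

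The last condition in (b) concerns the model in which $G$ is known. Part (a) needs no such condition.

We briefly explain the two constants. Square-integrable statistics of the counts correspond to entire functions of the position that grow at a restricted Gaussian rate. The probit curve grows like $e^{y^2/2}$ along the imaginary axis. Multiplying it by $e^{z^2/4}$ halves this exponent, and Hardy's uncertainty principle shows that no multiplier does better.

With the average exposure, an additional tie barely changes the exposure of a resident who already has many ties. This lets us repair the multiplier and use ties of both kinds in it. With the count exposure, many ties to graduates make the outcome almost certain. Only ties to non-graduates can then be used in the multiplier, so only $\tau_0$ is halved.

### 2.4 Result on mixed classes

**Theorem 3.** *Let the classes be mixed and the exposure be the average. Let $\Theta$ be a compact set on which $\rho\neq0$ and $\beta\ne0$. Then $\theta$ is root-$n$ estimable on $\Theta$, whatever the box.*

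Here residents with the same class counts can have exposures $0$, $1/2$ and $1$. In a ratio of two differences of probit curves, the Gaussian factor responsible for Theorem 1 cancels.

## 3. Results in Terms of the Degree

Write $U_i=DX_i$, where $X_i$ ranges over a fixed box with upper corner $\bar x$. Write the homophily term as $\tilde\beta^TX_i$, so that $\beta=\tilde\beta/D$. The expected degree is proportional to $D$. For sorted classes, under the conditions of Theorems 1 and 2, the critical values are
$$D^*_{\rm average}=\frac12\sum_l\tilde\beta_l^2\bar x_l,\qquad D^*_{\rm count}=\frac12\sum_{l:\,p_l=0}\tilde\beta_l^2\bar x_l+\sum_{l:\,p_l=1}\tilde\beta_l^2\bar x_l .$$
Root-$n$ estimation is possible above the critical value and impossible below it. Neither value depends on $n$ or on the shape of $G$.

For example, take one class of non-graduates and one of graduates, with $X_i\in[1/2,1]^2$. Suppose that only the affinity for graduates affects the outcome, with coefficient 3. Then $D^*_{\rm average}=4.5$ and $D^*_{\rm count}=9$. At $D=6$, the same network supports root-$n$ estimation when influence acts through the share of role models. It does not when a nonzero influence acts through their number.

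## 4. Discussion

### 4.1 Scope

In this model the degree need not grow at all. For sorted classes, however, it cannot be reduced past an explicit constant.

We do not treat equality in the thresholds, the exact rate below them, or pools that contain both pure and mixed classes. We also omit covariates and the resident's own lagged outcome. Our theorems do not cover undirected graphs with unknown receiver positions, which is the setting of Theorem 3 of Nath, Warren and Paul. The estimators are built from pairwise tests. They establish the rate, but we make no claim about their computational cost or their constants.

### 4.2 Takeaway for network studies

The amount of network data needed depends on the strength of homophily and on the definition of exposure. When ties are sorted by outcome and the degree is below its critical value, enrolling more residents does not restore the usual rate. Recording more interactions per resident can restore it.

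## Appendix: Proofs

### A.1 Notation

Let $\mathbb E_u$ denote expectation given $U=u$. For positions and counts, $|\cdot|$ is the sum of the coordinates; otherwise it is the Euclidean norm. Let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Since $\sqrt\Phi$ is Lipschitz and $H^2$ is jointly convex,
$$H(P_{\theta,G},P_{\theta',G})\le C|\theta-\theta'|.\tag{1}$$

For sorted classes the exposure is a function $W_N$ of the count vector $N$. Put $a_N=\alpha+\rho W_N$ and
$$\zeta_l=u_l/\sqrt{b_l},\qquad s_l=\beta_l\sqrt{b_l},\qquad z=s^T\zeta=\beta^Tu,\qquad e_N=\zeta^N/\sqrt{N!}.$$
Then $|s|^2=\tau$. We write $\zeta_{(y)}$ and $s_{(y)}$ for the vectors obtained by setting to zero the coordinates with $p_l\neq y$.

The Fock space $\mathcal F$ (Bargmann, 1961) consists of the entire functions $f=\sum f_Ne_N$ on $\mathbb C^d$ with
$$\|f\|^2=\sum|f_N|^2=\pi^{-d}\int|f|^2e^{-|\zeta|^2}<\infty .$$
By Cauchy–Schwarz, $\sum|f_Ne_N(\zeta)|\le\|f\|e^{|\zeta|^2/2}$. The statistic $f^*(N)=f_N\sqrt{N!/b^N}$ satisfies $\mathbb E_uf^*=e^{-|u|}f(\zeta)$ and $\mathbb E_u|f^*|^2\le\|f\|^2$ on the box. Define
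$$Th=\sum_Nh_Ne_N\,\Phi(z+a_N).$$
Then
$$\mathbb E_u(Yh^*+g^*)=e^{-|u|}(Th+g).\tag{2}$$

### A.2 Proof of Theorem 1

We use a form of Hardy's (1933) principle.

**Lemma 1.** *Let $F$ be entire on $\mathbb C$, with $|F(z)|\le Ce^{c_1|z|^2/2}$ everywhere and $|F(x)|\le Ce^{-c_2x^2/2}$ for $x\ge0$. If $c_2>c_1\geq0$, then $F\equiv0$.*

*Proof.* If $F\not\equiv0$, its indicator $I(\vartheta)=\limsup_{r\to\infty} r^{-2}\log|F(re^{i\vartheta})|$ satisfies $I(0)+I(\pi/2)\ge0$ (Levin, 1996, Lecture 8). Here that sum is at most $(c_1-c_2)/2<0$. ∎

Let $\varpi(u)=\mathbb E_u\phi(z+a_N)$, which is positive.

**Lemma 2.** *Under the assumptions of Theorem 1, let $\psi\in L^2(P_{\theta,G})$. If $\mathbb E_u\psi=0$ for almost every $u$ in the box, then $\psi=0$. In case (a), no such $\psi$ satisfies $\mathbb E_u\psi=\varpi(u)$ almost everywhere.*

*Proof.* In this proof, replace $b$ in the notation of A.1 by a slightly smaller vector, keeping the strict inequality in the theorem. Since the density of $G$ is bounded below, $P_{\theta,G}(N)\ge c\,b^N/N!$. Put $g_{y,N}=\psi(y,N)\sqrt{b^N/N!}$, $g_y=\sum g_{y,N}e_N$ and $h_N=g_{1,N}-g_{0,N}$.

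*Case (a).* The $a_N$ are bounded, so $g_0,g_1\in\mathcal F$. Suppose that $\mathbb E_u\psi=\kappa\varpi(u)$ with $\kappa\in\{0,1\}$. Then
$$g_1=\sum_Nh_Ne_N\Phi(-z-a_N)+\kappa\sum_N\sqrt{b^N/N!}\;e_N\,\phi(z+a_N).$$
Both sides are entire, so this holds everywhere.

Fix $\zeta^0\in\mathbb R^d$ and let $F(w)=g_1(\zeta^0+ws/\tau)$. Membership in $\mathcal F$ gives $|F(w)|\le Ce^{|w|^2/(2\tau)+C|w|}$. The identity gives $|F(x)|\le Ce^{-x^2/2+x^2/(2\tau)+Cx}$ for $x\ge0$. Since $1-1/\tau>1/\tau$, Lemma 1 shows that $F\equiv0$. As $\zeta^0$ was arbitrary, $g_1=0$.

The same argument in the direction $-s$, with $g_0$ and $\Phi(z+a_N)$, gives $g_0=0$. Thus $\psi=0$, and so $\kappa=0$.

*Case (b).* Replacing $Y$ by $1-Y$ if necessary, assume $\rho>0$. Write $k=W_N$. The conditional probability of $Y=1$ is bounded below, and that of $Y=0$ is at least $ce^{-\rho^2k^2/2-Ck}$. Hence
$$g_1\in\mathcal F,\qquad\sum|h_N|^2e^{-\rho^2k^2/2-Ck}<\infty .$$
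On compact subsets of $\mathbb C^d$ we have $|\Phi(-z-a_N)|\le C'e^{-\rho^2k^2/2+C'k}$. Therefore the identity $g_1=\sum h_Ne_N\Phi(-z-a_N)$ again holds between entire functions.

For real $\zeta$ with $z+\alpha\ge0$, we have $\Phi(-z-a_N)\le e^{-(z+\alpha)^2/2-\rho^2k^2/2}$. By Cauchy–Schwarz, for every $\delta>0$,
$$|g_1|^2\le Ce^{-(z+\alpha)^2+|\zeta_{(0)}|^2}\sum_k\frac{|\zeta_{(1)}|^{2k}}{k!}e^{-\rho^2k^2/2+Ck}\le C_\delta\, e^{-(z+\alpha)^2+|\zeta_{(0)}|^2+\delta|\zeta_{(1)}|^2}.$$
Let $\nu=\tau_0/2+\tau_1>1$ and $\xi=(s_{(0)}/2+s_{(1)})/\nu$. Then $s^T\xi=1$ and $|\xi|^2+|\xi_{(0)}|^2=1/\nu<1$. Apply Lemma 1 to $g_1(\zeta^0+w\xi)$, with $c_1$ slightly above $|\xi|^2$ and $c_2$ slightly below $1-|\xi_{(0)}|^2$. This gives $g_1=0$.

It follows that $\sum g_{0,N}e_N\Phi(-z-a_N)\equiv0$. If some $g_{0,N}$ were nonzero, choose one with $|N|$ minimal. The coefficient of $e_N$ in this series would be $g_{0,N}\Phi(-a_N)\neq0$, a contradiction. ∎

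We finish with the usual score argument (van der Vaart, 1991). For bounded $q$ with $\int q\,dG=0$, let $\mathcal Kq=\mathbb E[q(U)\mid Y,N]$. A mean-zero $\psi$ orthogonal to all these functions satisfies $\mathbb E_u\psi=0$ almost everywhere. By Lemma 2, they are dense in the mean-zero subspace of $L^2(P_{\theta,G})$.

Let $S_\rho$ be the score for $\rho$. Given $\delta>0$, choose $q$ with $\|S_\rho+\mathcal Kq\|_2\le\delta$. The path $r\mapsto(\rho+r,(1+rq)G)$ stays in the required neighborhood for small $r$. It is differentiable in quadratic mean with score $S_\rho+\mathcal Kq$.

At $r=3t/\sqrt n$, the total variation distance between the two sample laws is at most $3t\delta/2+o(1)$, while the parameters differ by more than $2t/\sqrt n$. Every estimator therefore errs by more than $t/\sqrt n$, under one of the two laws, with probability at least $1/2-3t\delta/4-o(1)$. Let $\delta\to0$.

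Now consider the APE in case (a). If $\rho=0$, its derivative along the same path is $\int\varpi\,dG>0$ for every $q$, and the same argument applies.

If $\rho\ne0$, suppose that $|\int q\varpi\,dG|\le C\|\mathcal Kq\|_2$ for all $q$. The Riesz theorem then gives a $\psi$ for which $\mathbb E_u\psi-\varpi(u)$ is constant almost everywhere. Subtracting the constant contradicts Lemma 2. Hence, for every $\delta$, some $q$ satisfies $\rho\int q\varpi\,dG=1$ and $\|\mathcal Kq\|_2\le\delta$. Apply the two-point argument to $(1+rq)G$. ∎

### A.3 Proof of Theorem 2

We show that the Hellinger distance controls the distance between parameters, and then construct the estimator. Constants do not depend on $G$ or $G'$. They are locally uniform in $\theta$, and hence uniform on $\Theta$.

**Lemma 3.** *Let $\gamma\ge0$ and $\sigma\geq1$ satisfy $\sigma^2\gamma|s|^2<1$. For each $N$, there are polynomials $Q$ for which*
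$$r=e_N\big(1-e^{\gamma z^2/2}Q(z)\big)$$
*has arbitrarily small norm $\|r(\sigma\,\cdot)\|$.*

*Proof.* The map $w\mapsto e_Ne^{wz^2/2}$ is holomorphic, in this norm, on the disc $\sigma^2|w||s|^2<1$. A continuous linear functional that annihilates every $e_Ne^{\gamma z^2/2}Q(z)$ annihilates all derivatives of the map at $w=\gamma$. It therefore annihilates the value $e_N$ at $w=0$. Apply the Hahn–Banach theorem. ∎

By continuity, a polynomial chosen for one $s$ also works for nearby $s$.

Put $\langle N\rangle=(1+|N|)^{1/2}$. For a weight $\chi$, let $\|f\|_\chi^2=\sum|f_N|^2e^{2\chi(N)}$. Call $\chi$ *$\lambda$-regular* if increasing one coordinate of $N$ by one changes $\chi$ by at most $\lambda/\langle N\rangle$.

Such a weight is Lipschitz in $(\sqrt{N_1},\dots,\sqrt{N_d})$. Extend it to a Lipschitz function on the positive orthant, and let $\tilde\chi(\zeta)$ be its value at $(|\zeta_1|,\dots,|\zeta_d|)$. Then
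$$\|f\|_\chi^2\asymp\int|f|^2e^{2\tilde\chi-|\zeta|^2},\tag{3}$$
with constants depending only on $\lambda$ and $d$. Indeed, the monomials are orthogonal for the weight on the right. Under the density $\pi^{-d}|e_N|^2e^{-|\zeta|^2}$, each $|\zeta_l|^2$ has a Gamma$(N_l+1)$ law. Thus $|\zeta_l|-\sqrt{N_l}$ has Gaussian tails, uniformly in $N$, which gives (3).

The next lemma divides by a probit curve with a fixed shift. Its proof follows the $\bar\partial$ approach to division of Hörmander (1967), with a weighted kernel as in Berndtsson and Andersson (1982).

**Lemma 4.** *Let $0<\tau<2$ and let $a$ range over a compact real interval. For every polynomial $f$, there are entire functions $f^\sharp$ and $g$ such that*
$$\phi(z+a)f=\big(-(z+a)f+f^\sharp\big)\Phi(z+a)+g .$$
*They satisfy $\|f^\sharp\|_\chi\le C_\lambda\|f\|_\chi$ for every $\lambda$-regular $\chi$, and $\|g\|\le C\|f\|_{2\log\langle N\rangle}$.*

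*Proof.* Let $t=z+a$ and $y=\operatorname{Im}z$. Define
$$M(t)=\Phi(t)/\phi(t)=\int_0^\infty e^{tv-v^2/2}dv .$$
Integration by parts gives $M(t)=-1/t+O(|t|^{-3})$ as $|t|\to\infty$ with $\operatorname{Re}t\le1$.

Moreover, $\operatorname{Re}M>0$ when $\operatorname{Re}t\le0$. In the open half-plane this follows from $M(t)=\int\phi(w)(iw-t)^{-1}dw$. On its boundary, $\operatorname{Re}M(iy)=\sqrt{\pi/2}\,e^{-y^2/2}$. Consequently, $1/M(t)+t$ is holomorphic and bounded on $\operatorname{Re}t\le\epsilon_0$ for some $\epsilon_0>0$.

Set $h_-=f/M(t)$ on $\operatorname{Re}t\le\epsilon_0$, and $h_+=-f/M(-t)$ on $\operatorname{Re}t\ge-\epsilon_0$. Then
$$|h_\pm+tf|\le C|f|,\qquad \phi(t)f-h_-\Phi(t)=0,\qquad\phi(t)f-h_+\Phi(t)=-h_+ .$$
On the common strip,
$$|h_--h_+|=\Big|\frac{f}{\phi(t)M(t)M(-t)}\Big|\le C(1+y^2)e^{-y^2/2}|f| .\tag{4}$$
Join $h_-$ and $h_+$ by a smooth cutoff in $\operatorname{Re}t$ inside the strip. The resulting function $\tilde h$ satisfies
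$$|\tilde h+tf|\le C|f|,\qquad |\phi(t)f-\tilde h\Phi(t)|\le C(1+|z|)|f| .\tag{5}$$

Write $\zeta=zs/\tau+\zeta_\perp$ with $s^T\zeta_\perp=0$, so that $|\zeta|^2=|z|^2/\tau+|\zeta_\perp|^2$. The function $F=\partial\tilde h/\partial\bar z$ is supported on the strip and obeys the bound (4). Put $\kappa=1/(2\tau)-1/4$, which is positive because $\tau<2$. Define
$$V(z,\zeta_\perp)=\frac1\pi\int_{\mathbb C}\frac{\exp\{2\kappa\bar\xi(z-\xi)+(z^2-\xi^2)/4\}}{z-\xi}\,F(\xi,\zeta_\perp)\,d^2\xi .$$
The exponential is entire in $z$ and equals one at $z=\xi$, so $\partial V/\partial\bar z=F$. Its modulus is $e^{\varphi(z)-\varphi(\xi)-\kappa|z-\xi|^2}$, where $\varphi(z)=|z|^2/(2\tau)-y^2/2$. Using (4), we obtain
$$|V|e^{-|\zeta|^2/2}\le C(1+y^2)e^{-y^2/2}\;\Big[k*\big(|f|e^{-|\zeta|^2/2}\big)\Big],\qquad k(w)=\frac{1+|w|^2}{|w|}e^{-\kappa|w|^2},\tag{6}$$
where the convolution is in $z$.

The function $h=\tilde h-V$ is entire in $z$ and polynomial in $\zeta_\perp$. Take $f^\sharp=h+tf$ and $g=\phi(t)f-h\Phi(t)$. The kernel $k(w)e^{C|w|}$ is integrable for every $C$. Hence (3), (5), (6) and Young's inequality give the bound on $f^\sharp$. They also give the bound on $g$, because
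$$|\Phi(t)|=\Big|\int_{-\infty}^{\operatorname{Re}t}\phi(v+iy)\,dv\Big|\le e^{y^2/2}.\tag{7}$$
∎

For $G,G'\in\mathcal G$, define
$$\ell(F)=\int e^{-|u|}F(\zeta)\,d(G'-G)(u),\qquad \eta=\sup_{\|h\|+\|g\|\le1}|\ell(Th+g)|,\qquad\eta_0=\sup_{\|g\|\le1}|\ell(g)| .$$
By (2) and Cauchy–Schwarz, for every $\theta'$,
$$\eta\le2H(P_{\theta,G},P_{\theta,G'}),\qquad\eta_0\le2H(P_{\theta,G},P_{\theta',G'}).\tag{8}$$
The second bound uses the fact that the law of $N$ does not depend on $\theta$.

**Lemma 5.** *Under the assumptions of Theorem 2, for every $N$ and $\epsilon>0$,*
$$|\ell(Te_N)|\le\epsilon\,\eta+C_{N,\epsilon}\,\eta_0 .\tag{9}$$
*In case (a), also $|\mathrm{APE}(\theta,G')-\mathrm{APE}(\theta,G)|\le C\eta$.*

*Proof in case (a).* Let $I$ be a compact interval containing all the $a_N$. An additional tie changes $a_N$ by at most $C\langle N\rangle^{-2}$. For a constant $\Lambda\ge1$ chosen below and $a\in I$, put
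$$\chi_a(N)=\Lambda\langle N\rangle\,|a-a_N|+2\log\langle N\rangle .$$
This weight is $C\Lambda$-regular.

Let shell $j\ge0$ consist of those $N$ with $2^j\le\langle N\rangle<2^{j+1}$. Let $h^j$ be the part of $h$ with coefficients in that shell. Define
$$\mu=\sup\big\{|\ell(\phi(z+a)f)|:\ a\in I,\ f\text{ supported in one shell},\ \|f\|_{\chi_a}\le1\big\}.$$
This is finite because the box is bounded. We claim that $\mu\le C\eta$.

*Step 1: changing the shift.* This step is modeled on the estimates for Abel–Goncharov interpolation (Whittaker, 1935). On the box, for $h\in\mathcal F$,
$$Th-h\Phi(z+a)=\sum_Nh_Ne_N\int_a^{a_N}\phi(z+v)\,dv .$$
If $v$ lies between $a$ and $a_N$, then $\chi_v(N)=\chi_a(N)-\Lambda\langle N\rangle|v-a|$. For fixed $v$, the terms of shell $j$ that contribute at $v$ therefore have $\chi_v$-norm at most $e^{-\Lambda2^j|v-a|}\|h^j\|_{\chi_a}$. Integrating over $v$ gives
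$$\big|\ell\big(Th-h\Phi(z+a)\big)\big|\le\frac{2\mu}{\Lambda}\sum_j2^{-j}\|h^j\|_{\chi_a}.\tag{10}$$

*Step 2: high shells.* Let $f$ lie in shell $j$, with $\|f\|_{\chi_a}\le1$. Take $h=-(z+a)f+f^\sharp$ and $g$ from Lemma 4. Then $\|h\|+\|g\|\le C$, and (10) gives
$$|\ell(\phi(z+a)f)|\le C\eta+\frac{2\mu}\Lambda\sum_{i}2^{-i}\|h^{i}\|_{\chi_a}.$$

Multiplication by $\zeta_l$ raises $N_l$ by one and multiplies the coefficient by $\sqrt{N_l+1}$. Thus $(z+a)f$ lies in shells $j$ and $j+1$. Its contribution to the sum is at most $C_0\exp(C\Lambda2^{-j})$, where $C_0$ does not depend on $\Lambda$.

By Cauchy–Schwarz and Lemma 4, the contribution of $f^\sharp$ is at most
$$C\|f^\sharp\|_{\chi_a-\frac12\log\langle N\rangle}\le C_\Lambda2^{-j/2}.$$
First choose $\Lambda\geq16C_0$, and then choose $j_0$ large. For all $j\ge j_0$ we obtain
$$|\ell(\phi(z+a)f)|\le C\eta+\mu/2 .\tag{11}$$

*Step 3: low shells.* Put $\omega=e^{z^2/4}$, and fix $\sigma>1$ with $\sigma^2\tau<2$. Since $\chi_a\le C\langle N\rangle$, we have $\sum_j\|r^j\|_{\chi_a}\le C\|r(\sigma\,\cdot)\|$. By Lemma 3 with $\gamma=1/2$, for every $N$ and $\delta>0$ there is a polynomial $P$ with
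$$e_N=\omega P+r,\qquad\sup_{a\in I}\sum_j\|r^j\|_{\chi_a}\le\delta .\tag{12}$$
Both $\phi(z+a)\omega P$ and $\Phi(z+a)\omega P$ are bounded by $Ce^{|z|^2/4+C|\zeta|}$; for the second, use (7). As $\tau<2$, they have bounded norm in $\mathcal F$. Hence
$$|\ell(\phi(z+a)e_N)|\le C_{N,\delta}\,\eta+\delta\mu .$$
The shells below $j_0$ contain finitely many indices, and $|f_N|\le1$ when $\|f\|_{\chi_a}\le1$. Taking $\delta$ small extends (11) to these shells. Thus $\mu\le C\eta+\mu/2$, which proves the claim.

*Step 4: conclusion.* Use (12) with $a=a_N$ to write
$$Te_N=\Phi(z+a)\omega P+r\,\Phi(z+a).$$
The first term contributes at most $C_{N,\delta}\eta_0$ to $|\ell(Te_N)|$. By (10), the second contributes at most $\|r\|\eta+2\delta\mu\le C\delta\eta$. This proves (9).

Finally, $\|e_N\|_{\chi_{a_N}}=\langle N\rangle^2$, so
$$|\mathrm{APE}(\theta,G')-\mathrm{APE}(\theta,G)|\le|\rho|\,\mu\sum_N\sqrt{b^N/N!}\,\langle N\rangle^2\le C\eta .$$

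*Proof in case (b).* Since $\tau_1+\tau_0/2<1$, we can choose $\gamma\ge0$ with
$$\gamma\tau_0<1,\qquad\tau_1+\frac{\tau_0}{1+\gamma\tau_0}<1 .$$
Let $z_0=s_{(0)}^T\zeta$. Lemma 3, applied to $s_{(0)}$, gives $h=e_Ne^{\gamma z_0^2/2}Q(z_0)$ with $\|h-e_N\|\le\epsilon$. Every monomial of $h$ has the same exposure as $N$, so $Th=h\Phi(z+a_N)$.

We check that $Th\in\mathcal F$. The bound $|M(t)|\le M(0)$ for $\operatorname{Re}t\le0$, together with $\Phi(t)=1-\Phi(-t)$, gives $|\Phi(t)|\le1+|e^{-t^2/2}|$. It therefore suffices that the quadratic forms
$$\operatorname{Re}(\gamma z_0^2)-|\zeta|^2,\qquad\operatorname{Re}(\gamma z_0^2-z^2)-|\zeta|^2$$
be negative definite. The condition $\gamma\tau_0<1$ handles the first form, and the second in $\operatorname{Re}\zeta$. In $\operatorname{Im}\zeta$, the second is negative definite exactly when
$$s^T(I+\gamma s_{(0)}s_{(0)}^T)^{-1}s=\tau_1+\frac{\tau_0}{1+\gamma\tau_0}<1 .$$
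Therefore $|\ell(Te_N)|\le\epsilon\eta+\|Th\|\eta_0$. ∎

**Separation.** We now show that, on $\Theta\times\mathcal G$,
$$|\theta-\theta'|\le C\,H(P_{\theta,G},P_{\theta',G'}).\tag{13}$$
Otherwise there are sequences with $\delta_k=|\theta_k'-\theta_k|>0$ and $H(P_{\theta_k,G_k},P_{\theta_k',G_k'})=o(\delta_k)$. The class $\mathcal G$ is weakly compact. Pass to a subsequence along which $\theta_k,\theta_k',G_k,G_k'$ converge to $\theta,\theta',G,G'$, and $(\theta_k'-\theta_k)/\delta_k$ converges to a unit vector $(\dot\alpha,\dot\rho,\dot\beta)$.

By (1) and (8), $\eta=O(\delta_k)$ and $\eta_0=o(\delta_k)$. Then (9) gives, for each $N$,
$$(P_{\theta_k,G_k'}-P_{\theta_k,G_k})(Y=1,N)=o(\delta_k).$$
The same bound holds for $P_{\theta_k',G_k'}-P_{\theta_k,G_k}$. Subtract, divide by $\delta_k$ and pass to the limit:
$$\int u^Ne^{-|u|}\,\Omega_N(u)\,(\dot\alpha+\dot\rho W_N+\dot\beta^Tu)\,dG'(u)=0\quad\text{for all }N.\tag{14}$$
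Here $\Omega_N(u)>0$ is the average of $\phi$ over the interval between the two limiting probit indices.

In case (b), if only $\rho$ varies, (14) fails whenever $W_N>0$. Under the other assumption in (b), it contradicts identifiability if $\theta\ne\theta'$, and nonsingularity of the information if $\theta=\theta'$.

In case (a), $\Omega_N$ is bounded above and below. The probability law proportional to $u^Ne^{-|u|}\Omega_N\,dG'$ therefore has a density within constant factors of the product density proportional to $u^N$ on the box. Under this law, $b_l-u_l$ has mean $\varepsilon_l(N)\asymp1/(1+N_l)$. Equation (14) reads
$$\dot\alpha+\dot\beta^Tb+\dot\rho W_N=\sum_l\dot\beta_l\,\varepsilon_l(N).$$
Let all coordinates of $N$ tend to infinity along two rays with different exposures. This gives $\dot\rho=0$ and $\dot\alpha+\dot\beta^Tb=0$. Next keep $N_l=0$ and let the other coordinates tend to infinity. This gives $\dot\beta_l=0$ for each $l$. The unit vector would then vanish, so (13) holds.

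In case (a), the APE is Lipschitz in $\theta$. By (1), (8), (13) and Lemma 5, the difference in APE is also at most $C\,H(P_{\theta,G},P_{\theta',G'})$.

**The estimator.** Let $\Psi$ be the APE in case (a) and zero otherwise. We use the following result of Le Cam (1986, Chapter 16). If two convex sets of laws are at Hellinger distance at least $r$, there is a test based on $n$ independent observations with both error probabilities at most $e^{-nr^2/2}$. We combine such tests as in Birgé (1983).

Take a maximal $n^{-1/2}$-separated subset $\{\theta_j\}$ of $\Theta$. For integers $k$, consider the nonempty sets
$$\big\{P_{\theta_j,G}:\ G\in\mathcal G,\ k\le\sqrt n\,\Psi(\theta_j,G)<k+1\big\}.$$
Enlarge each to its Hellinger neighborhood of radius $C/\sqrt n$, and give it the center $(\theta_j,k/\sqrt n)$. These cells are convex, because $\Psi$ is affine in $G$ and $H^2$ is jointly convex. By (1), the true law belongs to a cell whose center $x$ is within $C/\sqrt n$ of $(\theta,\Psi)$.

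By separation, cells whose centers are at distance $r\ge C_1/\sqrt n$ are at Hellinger distance at least $cr$. Test every such pair. Choose the center $\hat x$ that minimizes the largest distance to a center that beats it, counting this distance as zero if none does.

At most $C(1+t)^{d+3}$ centers lie within $t/\sqrt n$ of $x$. A union bound shows that, for $t\ge C_1$, with probability at least $1-Ce^{-ct^2}$ no center farther than $t/\sqrt n$ beats $x$. On this event $|\hat x-x|\le t/\sqrt n$. This is immediate if the pair was not tested or if $\hat x$ beats $x$. If $x$ beats $\hat x$, it follows from the choice of $\hat x$. ∎

### A.4 Proof of Theorem 3

It suffices to prove (13), since the estimator above then applies with $\Psi=0$.

Let $w\in\{0,1/2,1\}$ and $\Phi_w(u)=\Phi(\alpha+\rho w+\beta^Tu)$. Let $F$ be entire of exponential type with $F(0)=0$, and assume $F(-u)=F(u)$ if $w=1/2$. Define
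$$\psi_{w,F}=Y\,\frac{\mathbb 1\{W=w\}}{P(W=w\mid N)}\,\partial^NF(0),$$
taken to be zero when the derivative vanishes. Given $N$, the ties to graduates are binomial with the known probabilities $p_l$. Whenever the derivative is nonzero, the denominator is at least $\min_l\min(p_l,1-p_l)^{|N|}$. Thus $|\psi_{w,F}|\le C^{|N|+1}$, its second moment is bounded, and
$$\mathbb E_u\psi_{w,F}=e^{-|u|}F(u)\Phi_w(u).\tag{15}$$

Suppose that (13) fails, and take convergent sequences as in A.3.

If $\theta\ne\theta'$, then $P_{\theta,G}=P_{\theta',G'}$. The law of $N$ determines the Laplace transform of $G$, so $G=G'$. Polynomials vanishing at zero are dense in the continuous functions on the box. By (15), the two parameters give the same functions $\Phi_0$ and $\Phi_1$ on the box. Hence $\theta=\theta'$, a contradiction.

Now let $\theta=\theta'$. By symmetry assume $\rho>0$. Put $\varrho=\rho/2$, $m=\alpha+\varrho+\beta^Tu$, and
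$$\Delta_\varrho(m)=\int_0^\varrho e^{-mv-v^2/2}dv,\qquad L(m,\varrho)=\log\frac{\Delta_\varrho(m)}{\Delta_\varrho(-m)} .$$
Then $\Phi_1-\Phi_{1/2}=\phi(m)\Delta_\varrho(m)$ and $\Phi_{1/2}-\Phi_0=\phi(m)\Delta_\varrho(-m)$.

Let $J(u)=\Delta_\varrho(m)+\Delta_\varrho(-m)$, which is positive for real $u$. For an even polynomial $Q$ with $Q(0)=0$, let $R(u)=Q(u)J(-u)$ and
$$\psi_\theta=\psi_{1,\,R\Delta_\varrho(-m)}-\psi_{1/2,\,RJ}+\psi_{0,\,R\Delta_\varrho(m)} .$$
All three functions have exponential type and vanish at zero, and $RJ$ is even. By (15), under a nearby parameter with corresponding quantities $m'$ and $\varrho'$,
$$\mathbb E_u\psi_\theta=e^{-|u|}R(u)\,\phi(m')\,\Delta_\varrho(-m)\Delta_{\varrho'}(-m')\big\{e^{L(m',\varrho')}-e^{L(m,\varrho)}\big\}.\tag{16}$$

In particular, $\psi_{\theta_k}$ has mean zero under $P_{\theta_k,G_k}$. Its second moment is bounded, so its mean under $P_{\theta_k',G_k'}$ is $o(\delta_k)$. Integrate (16) against $G_k'$, divide by $\delta_k$ and pass to the limit. The polynomials $Q$ are dense on the box by the Stone–Weierstrass theorem, and the other factors are positive. Hence
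$$\dot m(u)\,L_m+\dot\varrho\,L_\varrho=0,\qquad\dot\varrho=\dot\rho/2,\quad\dot m(u)=\dot\alpha+\dot\varrho+\dot\beta^Tu,\tag{17}$$
on the box. By analyticity, this holds for all $u\in\mathbb R^d$.

The derivative $L_m$ is negative and even in $m$, and $L_\varrho$ is odd in $m$. Since $\Delta_\varrho(-m)=e^{m\varrho-\varrho^2/2}\Delta_\varrho(m-\varrho)$,
$$L=-m\varrho+\varrho^2/2+\log\Delta_\varrho(m)-\log\Delta_\varrho(m-\varrho).$$
As $m\to\infty$, we have $\partial_m\log\Delta_\varrho(m)=-1/m+O(m^{-3})$, and $\partial_\varrho\log\Delta_\varrho(m)$ is exponentially small. Therefore $L_m=-\varrho+O(m^{-2})$ and $L_\varrho=-m+\varrho+O(m^{-1})$, so
$$L_\varrho/L_m=m/\varrho-1+o(1).$$
An odd function with this asymptote is not affine.

Along a line in the direction $\beta\ne0$, however, $\dot m$ is an affine function of $m$. Thus (17) forces $\dot\varrho=0$, and then $\dot m\equiv0$. This gives $(\dot\alpha,\dot\rho,\dot\beta)=0$, a contradiction. Hence (13) holds. ∎
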